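\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Counters or Raw Data: Fundamental Limits of\\ Hide-and-Seek with Dependent Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many lower bounds for learning with limited memory or communication rest on Shamir's hide-and-seek problem: find the one biased variable among $D$ independent ones. Often, however, the variables are features of a much shorter vector, such as products of its coordinates, and are only uncorrelated. Which patterns of dependence can a constrained algorithm exploit, and by how much? We answer this for every set of candidate frequencies on a torus, in any dimension, and for every set of candidate parities of bounded order. The answer depends only on the matroid of the candidates. For batches of size $n$, and messages long enough to hold one instance, $D$ is replaced by the rank of the $n$-fold matroid union. For one-pass algorithms, the whole memory/sample trade-off is given, up to subpolynomial factors, by a covering number of the matroid. Thus, to this accuracy, an optimal algorithm needs only two operations: keeping counters, and storing raw data.
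\end{abstract}

\section{Introduction}

A learner with little memory, or a group of machines with little communication, may need many more examples than an unconstrained one. Shamir \cite{Sha14} traced several such phenomena to a single \emph{hide-and-seek} problem. Each instance consists of $D$ independent signs, one of which has bias $\rho$. About $\log(D)/\rho^2$ instances reveal the biased sign, but an algorithm that retains $b$ bits per instance needs about $D/(b\rho^2)$.

The proof uses independence in an essential way: $b$ bits can say little about most of $D$ independent variables. This already matters in \cite{Sha14}. To detect a correlation in a vector $\bx$, one looks for a biased entry of $\bx\bx^\top$, and these entries are highly dependent. Shamir avoids the difficulty by designing a distribution with a single informative entry per instance. We ask about the difficulty itself:
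\begin{center}
\emph{How does the price of an information constraint depend on the relations among the hiding places?}
\end{center}

We study linear relations. The candidates form an arbitrary set $\A$ of $D$ integer vectors. Candidate $a$ corresponds to the feature $\cos\ip{a}{\bx}$, where $\bx$ is a vector of random angles. When the angles are $0$ or $\pi$, the features are parities. There are two evident ways to spend $b$ bits:
\begin{itemize}
\item \emph{Counters:} track the empirical averages of about $b$ features.
\item \emph{Raw data:} store $1/\rho^2$ instances, each reduced to about $b\rho^2$ linear forms. Then test every candidate in the span of these forms, however many there are.
\end{itemize}
One can imagine much more: hashing features together, maintaining low-rank summaries, or pruning candidates as weak evidence arrives. Our main result is that none of this improves the exponents, for any set of frequencies and any set of sparse parities. Specifically:
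\begin{itemize}
\item Let $N(b)$ be the least number of sets that cover $\A$, where each set has size at most $b$ or rank at most $b\rho^2$. The one-pass sample complexity with $b$ bits of memory is $N(b)/\rho^2$, up to subpolynomial factors in memory and samples.
\item Let $r_n$ be the largest number of candidates covered by $n$ linearly independent sets. For protocols with batches of size $n\ll1/\rho^2$, whose messages can hold one instance, the sample complexity is $(1+r_n/b)/\rho^2$ up to logarithmic factors.
\item The memory needed to match the unconstrained sample complexity is $r_{\lceil1/\rho^2\rceil}$, up to logarithmic factors.
\item The reduction from memory to batched communication, on which the memory bounds of \cite{Sha14} rely, can lose an arbitrarily large polynomial factor on these problems, whichever batch size is chosen.
\end{itemize}

\subsection*{Related Work}

The closest work is by Dagan and Shamir \cite{DS18}, building on \cite{Sha14,BGMNW16}. For any family of $D$ parities they prove a lower bound of $\tilde\Omega(D/(b\rho^2))$, provided that $\rho$ is below roughly $D^{-3}$. They relax this condition somewhat for complete families. They observe that storing the data defeats the bound when $\rho$ is large, and leave the remaining range open. In their regime the relations among the candidates play no role. We treat every $\rho$, and show how the relations enter. On the other hand, their results allow several passes and dense parities, which ours do not. Lower bounds for other particular planted problems appear in \cite{DH24,GHPS26}.

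A second line of work, begun by Raz \cite{Raz16}, proves memory bounds beyond the reach of communication arguments. It covers sparse parities \cite{KRT17}, general extractor matrices \cite{GRT18} and noisy labels \cite{GKLR21}. The optimal dependence on the noise was recently obtained for the class of all parities \cite{LPN26,Noisy26}. These results locate the memory below which a very large sample is needed, and are strongest for exponentially large classes. Ours are aimed at polynomially large classes, where they determine the exponent of the sample size at every memory size. Connections with statistical queries \cite{SVW16,GLM20} apply to general classes, but at a coarser resolution.

We borrow several ideas. Discarding the probability mass on which a likelihood ratio is large, and using the number of memory states only in a union bound, follows \cite{Raz17,GRT18}. We use the radial isotropic position of Barthe and Forster \cite{Bar98,For02}, the matrix Chernoff argument of \cite{AW02}, and Chang's lemma \cite{Cha02}. Studying sums of random vectors through martingale embeddings appears in \cite{EMZ20}. The covering number $N(b)$ resembles the partitions of Hong and Kung \cite{HK81} in I/O complexity.

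\section{Information-Constrained Protocols}\label{sec:prelim}

Logarithms are natural, $z_+=\max\{z,0\}$, and $\preceq$ is the positive semidefinite order. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letters $c,C$ denote positive numerical constants. We use the model of \cite{Sha14}.

\begin{definition}[Protocols]
A \emph{$(b,n,m)$ protocol} receives $m$ batches $X^1,\ldots,X^m$, each with $n$ i.i.d.\ instances. It computes $b$-bit messages $W^t=f_t(X^t,W^1,\ldots,W^{t-1})$, and outputs a function of all the messages. A \emph{$b$-memory online protocol} has $n=1$, computes $W^t=f_t(X^t,W^{t-1})$ from a fixed $W^0$, and outputs a function of $W^m$.
\end{definition}

Throughout, $b\ge1$. The functions are arbitrary measurable maps, and may share a random seed whose storage is free.

\section{Basic Results}\label{sec:basic}

\begin{definition}[Linear Hide-and-seek Problem]
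Let $\A\subset\mathbb{Z}^d$ be a set of $D\ge2$ nonzero vectors, let $\phi_a(\bx)=\cos\ip{a}{\bx}$, and let $\rho\in(0,1]$. We consider two models.
\begin{itemize}
\item \emph{Phases.} $P_0$ is uniform on $[0,2\pi)^d$, and the vectors of $\A$ are distinct up to sign. Rank and independence are over $\reals$. We set $k=1$.
\item \emph{Signs.} $P_0$ is uniform on $\{0,\pi\}^d$, and $\A\subset\{0,1\}^d$. Rank and independence are over $\mathbb{F}_2$. We let $k$ be the largest number of ones in a vector of $\A$.
\end{itemize}
Let $P_a$ have density $1+\rho\phi_a$ with respect to $P_0$. Given i.i.d.\ instances from $P_a$, for an unknown $a\in\A$, find $a$. A protocol \emph{succeeds} if it is correct with probability at least $2/3$ for every $a$.
\end{definition}

Under $P_0$ the features are centered and uncorrelated. Under $P_a$, the feature $\phi_a$ has mean at least $\rho/2$, and all others remain centered. Shamir's problem is the sign model with $\A$ the standard basis (his bias is $\rho/2$). The phase model has no sparsity assumption.

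Let $B$ be the largest absolute value of an entry of a candidate, and let $\ell=\log(8DB/\rho)$. A tilde in asymptotic notation hides powers of $\ell$. Without constraints, $n_0=\lceil128\rho^{-2}\log(6D)\rceil$ instances suffice. The two quantities that govern the constrained problem are
\begin{align*}
r_n&=\min_{F\subseteq\A}\big(|\A\setminus F|+n\cdot\rank F\big),\\
N(b)&=\min\big\{N:\ \A=F_1\cup\dots\cup F_N,\ \text{ where each $F_i$ has }|F_i|\le b\text{ or }\rank F_i\le b\rho^2\big\}.
\end{align*}
By the matroid union theorem (Appendix \ref{app:facts}), $r_n$ is also the largest size of a union of $n$ independent subsets of $\A$. Counters and raw data give the following upper bounds.

\begin{theorem}\label{thm:upper}
In both models:
\begin{enumerate}
\item If $b\ge\rank\A$ and $n\le n_0$, some non-interactive $(\Ocal(b\ell),n,m)$ protocol succeeds with sample size $mn=\Ocal(n_0(1+r_n/b))$.
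\item For every $b$, some $\Ocal(b\ell^2)$-memory online protocol succeeds with $n_0N(b)$ instances.
\end{enumerate}
\end{theorem}

Our first lower bound matches the first part.

\begin{theorem}\label{thm:batch}
For any $(b,n,m)$ protocol with output $\hat a$, there is $a\in\A$ such that
\[
P_a(\hat a=a)\le\frac1{r_n}+10\sqrt{\frac{k(\log D+3)\,mn\rho^2b}{r_n}}+2m\exp\left(-\frac1{32n\rho^2}\right).
\]
The last term can be omitted if $n\rho\le1/2$.
\end{theorem}

For polynomial $m$, the last term is negligible when $n\le c/(\rho^2\ell)$. Also, every algorithm needs $\Omega(1/\rho^2)$ instances. So for such $n$, for $b\ge C\ell\rank\A$ and for constant $k$, the optimal sample size is $\tilde\Theta((1+r_n/b)/\rho^2)$. For independent candidates, $r_n=D$ whatever the batch size. In general $r_n$ grows from $\rank\A$ to $D$, so dependence helps only while the batches are small.

Our main result matches the second part of Theorem \ref{thm:upper}.

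\begin{theorem}\label{thm:memory}
Let $\Lambda=\exp(C\sqrt{\ell\log\ell})$ for a sufficiently large numerical constant $C$. In both models, for every $\A$, $\rho$ and $b$, any successful $b$-memory online protocol uses
\[
m\ge\frac{N(k\Lambda b)}{\Lambda\rho^2}
\]
instances.
\end{theorem}

If $B$ and $1/\rho$ are at most polynomial in $D$, then $\Lambda=D^{o(1)}$. So in the phase model, and in the sign model with $k=D^{o(1)}$, every online protocol can be replaced by a fixed schedule of counters and raw data. The cost is a factor $D^{o(1)}$ in each of memory and samples.

The proofs are in Appendix \ref{app:proofs}. They have two main components.
\begin{itemize}
\item \emph{Dependence costs an additive term.} Suppose that a set of candidates is a union of $\kappa$ independent sets. Let $S$ be the vector of its feature sums over $T$ instances, and let $W$ be any $b$-bit summary. Treating the sets separately gives $\E\|\E[S|W]\|^2=\Ocal(bT\kappa)$. We prove $\tilde\Ocal(b(T+\kappa))$. The reason is that one feature vector fluctuates like a Gaussian with a \emph{random} covariance matrix, whose norm is $\Ocal(\kappa)$ and whose mean is at most $I$. Different instances have large variance in different directions, so the sum of these matrices has norm $\tilde\Ocal(T+\kappa)$. For phases, the matrix comes from a Brownian motion on the torus, in a metric adapted to the candidates.

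\item \emph{Weak evidence must survive repeated compression.} Second moments alone cannot give Theorem \ref{thm:memory}. A memory holding one whole instance has a little evidence on all $D$ candidates, and a protocol that keeps its old messages can add this evidence up. We therefore bound high moments of the evidence gathered over dyadic time intervals. Evidence grows appreciably only when both halves of an interval contribute. The candidates favored by the first half are known before the second half begins, so the first component can be applied to them alone. Apart from those served by counters or by a set of low rank, only a small fraction are favored again. Repeating this argument eliminates them.
\end{itemize}

\section{Applications}\label{sec:app}

\subsection{The Memory Needed for Statistical Optimality}

At one end of the trade-off, we lose only logarithmic factors.

\begin{theorem}\label{thm:threshold}
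Let $n=\lceil\rho^{-2}\rceil$. Some $\Ocal(r_n\ell^2)$-memory online protocol succeeds with $n_0$ instances. Conversely, if $K\ge1$ and a $b$-memory online protocol succeeds with $m\le K/\rho^2$ instances, then
\[
b\ge\frac{r_n}{kK^2(C\log(2mD))^C}.
\]
\end{theorem}

Since $r_n$ is computable in polynomial time \cite{Edm65}, this memory requirement can be read efficiently from the list of candidates.

\subsection{Detecting Correlations with Known Structure}

Suppose that two of $d$ signs are correlated, and that the pair is known to be an edge of a given graph. The independent sets of candidates are the forests. If the edges split into at most $1/\rho^2$ forests, then $N(b)=\lceil D/b\rceil$, and the problem is as hard as with $D$ independent coordinates. For example, this holds for all planar graphs when $\rho\le1/2$.

Denser graphs have richer trade-offs. Take a banded covariance matrix, whose candidates are the pairs with $|i-j|\le w$, where $\rho^{-2}\le w\le d$. A set of rank at most $s$ touches at most $2s$ coordinates, so it has $\Ocal(s\min\{s,w\})$ edges. Intervals and pairs of intervals give a matching cover. Hence, up to factors $d^{o(1)}$, the one-pass sample complexity is
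\[
\frac{dw}{b\rho^2}\quad\text{for } b\le\frac1{\rho^4},\qquad
\frac{dw}{b^2\rho^6}\quad\text{for }\frac1{\rho^4}\le b\le\frac w{\rho^2},\qquad
\frac{d}{b\rho^4}\quad\text{for }\frac w{\rho^2}\le b\le\frac d{\rho^2},
\]
provided that $b\ge C\ell^2$. The case $w=d$ is unrestricted correlation detection. By treating a label as one more coordinate, the theorems also cover learning any given class of sparse parities with noise.

\subsection{Memory versus Batched Communication}

A $b$-memory protocol can be viewed as a $(b,n,\cdot)$ protocol for every $n$ \cite{Sha14}. One may therefore prove a memory bound by choosing the most convenient batch size. Our results show how much this can lose.

In the phase model with $D\ge d\ge2$, take a prime $q\in[D,2D]$. Let the candidates be $(1,j,\ldots,j^{d-1})$ for $j=1,\ldots,D$, with entries reduced modulo $q$. Any $d$ of them are independent. Thus $N(b)=\lceil D/b\rceil$ for $b<d/\rho^2$, and $N(b)=1$ from then on. The dependence is useless until the memory can hold the entire sample.

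Now let $\rho=d^{-1/2}$, $b=d^{3/2}$ and $D=d^\gamma$ for a constant $\gamma>2$. Since $r_n\le nd$, for every batch size $n\le n_0$ some $(b,n,m)$ protocol succeeds with $\tilde\Ocal(d^{3/2})$ instances in total. For larger $n$, a single batch suffices. Yet by Theorem \ref{thm:memory}, every $b$-memory protocol needs $d^{\gamma-1/2-o(1)}$ instances.

\section{Discussion and Open Questions}

We have described how linear relations among candidates change the cost of memory and communication constraints. In the settings considered, a relation is useful only because it shortens the description of the raw data.

The main question left open concerns dense parities. Our sign-model bounds lose a factor $k$, so they are not tight for arbitrary binary linear codes. This factor enters only through Lemma \ref{lem:sum}, and removing it there would extend all our theorems. The argument for phases does not transfer, since it moves an instance continuously.

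A second question is whether $\Lambda$ in Theorem \ref{thm:memory} can be replaced by a power of $\ell$. A third is what replaces $N(b)$ when many passes over the same sample are allowed. Our proof uses the fact that the second half of each interval consists of fresh data.

\appendix

\section{Proofs}\label{app:proofs}

Expectations are under $P_0$ unless stated otherwise. Our lower bounds concern the success probability averaged over a set of candidates, so we may fix the seed and assume that the protocol is deterministic. For $\sigma>0$, let
\[
g(\sigma)=\max\{|F|:F\subseteq\A,\ \rank F\le\sigma\}.
\]

\subsection{Auxiliary Lemmas}

The first lemma is a version of the Barthe--Forster scaling theorem.

\begin{lemma}\label{lem:scale}
Let $E\subset\mathbb{Z}^d$ be a union of $\kappa$ sets, each independent over $\reals$. There is a positive definite matrix $M$ such that the vectors $v_a=M^{1/2}a$ satisfy $\sum_{a\in E}v_av_a^\top/\|v_a\|^2\preceq2\kappa I$.
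\end{lemma}
\begin{proof}
For $z\in\reals^E$, let $\Sigma(z)=I+\sum_ae^{z_a}aa^\top$ and $f(z)=\log\det\Sigma(z)-\frac1{2\kappa}\sum_az_a$. The Gram determinant of independent integer vectors is at least $1$. By the Cauchy--Binet formula, $\log\det\Sigma(z)\ge\sum_{a\in X}z_a$ for every independent $X\subseteq E$. Choose the best of the $\kappa$ sets, and keep only its elements with $z_a>0$. This gives
\[
f(z)\ge\frac1\kappa\sum_a(z_a)_+-\frac1{2\kappa}\sum_az_a=\frac1{2\kappa}\sum_a|z_a|.
\]
So $f$ has a minimizer $z$. Put $M=\Sigma(z)^{-1}$. The condition $\nabla f(z)=0$ reads $e^{z_a}\|v_a\|^2=1/(2\kappa)$. Hence the sum in the statement equals $2\kappa M^{1/2}(\Sigma(z)-I)M^{1/2}=2\kappa(I-M)$.
\end{proof}

\begin{lemma}\label{lem:embed}
In either model, let $E\subseteq\A$ be a union of $\kappa$ independent sets, and write $\phi=(\phi_a)_{a\in E}$. One can couple $\bx\sim P_0$ with a random symmetric matrix $\Gamma$ so that $0\preceq\Gamma\preceq2k\kappa I$, $\E\Gamma\preceq I$, and
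\begin{equation}\label{eq:embed}
\E\exp\left(\ip{y}{\phi(\bx)}-\tfrac12y^\top\Gamma y\right)\le1\qquad\text{for all }y\in\reals^E.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Phases.} Take $M$ and $v_a$ from Lemma \ref{lem:scale}, and let $\lambda_a=\|v_a\|^2$. Let $(\bx_u)_{u\le0}$ be the stationary Brownian motion on the torus with $d\bx_u=M^{1/2}d\mathbf{B}_u$, where $\mathbf{B}$ is a standard Brownian motion. Then $\bx=\bx_0$ has law $P_0$. By It\^o's formula, $Z_a(u)=e^{\lambda_au/2}\cos\ip{a}{\bx_u}$ satisfies
\[
dZ_a(u)=-e^{\lambda_au/2}\sin\ip{a}{\bx_u}\,\ip{v_a}{d\mathbf{B}_u}.
\]
Thus $Z$ is a bounded continuous martingale. It tends uniformly to $0$ as $u\to-\infty$, and $Z(0)=\phi(\bx)$. Let $\Gamma$ be its total quadratic covariation. By Lemma \ref{lem:scale},
\[
y^\top\Gamma y=\int_{-\infty}^0\Big\|\sum_ay_ae^{\lambda_au/2}\sin\ip{a}{\bx_u}\,v_a\Big\|^2du
\le2\kappa\sum_ay_a^2\int_{-\infty}^0\lambda_ae^{\lambda_au}du=2\kappa\|y\|^2.
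\]
The It\^o isometry gives $\E\Gamma=\E[\phi\phi^\top]=I/2$. The exponential martingale of $\ip{y}{Z}$ gives \eqref{eq:embed}.

\emph{Signs.} For any set $U$ of coordinates, at most $\kappa|U|$ vectors of $E$ are supported in $U$. So some coordinate of $U$ appears in at most $k\kappa$ of them. Start with all coordinates, place such a coordinate last, remove it, and repeat. In the resulting order, the set $E_i$ of vectors whose last nonzero coordinate is $i$ has size at most $k\kappa$.

Write $\sum_{a\in E_i}y_a\phi_a=\xi_i\cos x_i$, where $\xi_i$ depends only on earlier coordinates. Since $\cosh\xi\le e^{\xi^2/2}$, revealing the coordinates in order gives $\E\exp(\ip{y}{\phi}-\frac12\sum_i\xi_i^2)\le1$. Here $\sum_i\xi_i^2=y^\top\Gamma y$, where $\Gamma$ is block diagonal with blocks $(\phi_a\phi_{a'})_{a,a'\in E_i}$. This matrix has norm at most $k\kappa$ and mean $I$.
\end{proof}

The next three lemmas share the following setting. The instances $\bx^1,\ldots,\bx^T$ are i.i.d.\ from $P_0$. Each weight $w^t_a\in[-1,1]$ is a function of $\bx^1,\ldots,\bx^{t-1}$, and $W$ is a function of all the instances with at most $2^b$ values. We put
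\[
S_a=\sum_{t=1}^Tw_a^t\phi_a(\bx^t),\qquad u_a=\E[S_a\mid W].
\]
Let $\iota=-\log\Pr(W=v)$ on the event $W=v$. A union bound gives $\Pr(\iota>b+z)\le e^{-z}$. Therefore
\begin{equation}\label{eq:iota}
(\E\iota^r)^{1/r}\le b+r\qquad\text{for all integers }r\ge1.
\end{equation}
We will also use the following consequence of Jensen's inequality:
\begin{equation}\label{eq:jensen}
\E e^V\le1\quad\Longrightarrow\quad\E[V\mid W]\le\log\E[e^V\mid W]\le\iota.
\end{equation}

\begin{lemma}\label{lem:sum}
If $E\subseteq\A$ is a union of $\kappa$ independent sets, then
\[
\E\sum_{a\in E}u_a^2\le12b\big(T+k\kappa(\log D+2)\big).
\]
\end{lemma}
\begin{proof}
All vectors are indexed by $E$. Let $(\bx^t,\Gamma^t)$ be independent copies of the pair from Lemma \ref{lem:embed}. Put $Q_t=\mathrm{diag}(w^t)\,\Gamma^t\,\mathrm{diag}(w^t)$ and $Q=\sum_tQ_t$. Applying \eqref{eq:embed} at each step, conditionally on the past, gives
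\[
\E\exp\left(\ip yS-\tfrac12y^\top Qy\right)\le1\qquad\text{for every fixed }y.
\]
By \eqref{eq:jensen}, at each value of $W$ we have $\ip yu-\frac12\|y\|^2\,\E[\|Q\|\mid W]\le\iota$ for all $y$. Optimizing over $y$ gives $\|u\|^2\le2\iota\,\E[\|Q\|\mid W]$. By Cauchy--Schwarz and \eqref{eq:iota},
\[
\E\|u\|^2\le2\E[\iota\|Q\|]\le6b\sqrt{\E\|Q\|^2}.
\]
Let $R=2k\kappa$. We have $0\preceq Q_t\preceq RI$, and $Q_t$ has conditional mean at most $I$ given the past. Since $e^z\le1+2z$ on $[0,1]$, the conditional mean of $e^{Q_t/R}$ is at most $(1+2/R)I$. Applying the Golden--Thompson inequality $T$ times gives $\E\tr e^{Q/R}\le De^{2T/R}$. So $\Pr(\|Q\|>2T+R(\log D+z))\le e^{-z}$, and $\sqrt{\E\|Q\|^2}\le2T+R(\log D+2)$.
\end{proof}

\begin{lemma}\label{lem:weighted}
For any $\sigma>0$ and any fixed numbers $c_a\in[0,1]$,
\[
\E\sum_{a\in\A}c_au_a^2\le T\big(12b+g(\sigma)\big)+\frac{12kb(\log D+2)}{\sigma}\sum_{a\in\A}c_a.
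\]
\end{lemma}
\begin{proof}
By averaging over the level sets of $(c_a)$, it suffices to treat the indicator of a set $E$. As long as the remaining part of $E$ has rank above $\sigma$, remove a basis of it. At most $|E|/\sigma$ bases are removed, and Lemma \ref{lem:sum} applies to their union. At most $g(\sigma)$ candidates remain, and each has $\E u_a^2\le\E S_a^2\le T$.
\end{proof}

For a single instance, Chang's argument gives all the moments.

\begin{lemma}\label{lem:chang}
If $T=1$, then for all $\sigma>0$ and integers $j\ge2$, $\ \E\sum_au_a^{2j}\le g(\sigma)+D(2jb/\sigma)^{j-1}$.
\end{lemma}
\begin{proof}
If $X\subseteq\A$ is independent, the features $(\phi_a)_{a\in X}$ are independent, centered and bounded by $1$. So $\E\exp(\sum_{a\in X}y_aS_a-\|y\|^2/2)\le1$, and \eqref{eq:jensen} gives $\sum_{a\in X}u_a^2\le2\iota$. It follows that $\{a:u_a^2>2\iota/\sigma\}$ has rank at most $\sigma$. As $|u_a|\le1$, we get $\sum_au_a^{2j}\le g(\sigma)+D(2\iota/\sigma)^{j-1}$. Now use \eqref{eq:iota} and $b+j-1\le jb$.
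\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

To test a candidate, average its feature over $n_0$ instances, with each value known to within $\rho/16$, and accept if the average exceeds $\rho/4$. Suppose that each candidate is tested once. By Hoeffding's inequality, with probability at least $2/3$ all the exact averages are within $\rho/8$ of their means. In that case only the true candidate is accepted. A counter for one such test takes $\Ocal(\ell)$ bits.

We claim that if $\rank F=r$, then $\Ocal(r\ell)$ bits per instance determine all the features in $F$ to the required accuracy. For signs, store the parities of a basis. For phases, consider the matrix whose rows are the vectors of $F$, and choose $r$ columns that span its column space. For every $\bx$, there is $\bx'$ supported on these $r$ coordinates with $\ip a{\bx'}=\ip a\bx$ for all $a\in F$. The candidates are integer vectors, so we may reduce $\bx'$ modulo $2\pi$. Rounding its coordinates to accuracy $\rho/(16rB)$ proves the claim.

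For the first part, let $F$ attain the minimum defining $r_n$. Split $\A\setminus F$ into groups of size at most $b$. For each group, $\lceil n_0/n\rceil$ batches report its counters. If $F\neq\emptyset$, further batches each report $\min\{n,\lfloor b/\rank F\rfloor\}$ compressed instances, until $n_0$ have been reported. The sample size is $\Ocal(n_0(1+|\A\setminus F|/b+n\rank F/b))$.

For the second part, handle the sets of an optimal cover one at a time, with $n_0$ instances each, and remember any accepted candidate. A set of size at most $b$ needs $\Ocal(b\ell)$ bits. A set of rank at most $b\rho^2$ needs $\Ocal(n_0b\rho^2\ell)=\Ocal(b\ell^2)$ bits.

\subsection{Proof of Theorem \ref{thm:batch}}

Let $E\subseteq\A$ be a union of $n$ independent sets with $|E|=r_n$. We may assume that $n\rho^2\le1/8$ or $n\rho\le1/2$, since otherwise the bound exceeds $1$. In particular, $\rho\le1/2$.

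Within a batch, let $L_a$ be the running product of $1+\rho\phi_a(\bx^t)$, stopped when it first leaves $[1/2,2]$. Then $\E L_a=1$ and $L_a\ge1/4$. Moreover, $L_a-1=2\rho\sum_tw_a^t\phi_a(\bx^t)$ for weights $w_a^t\in[0,1]$ determined by the earlier instances. Let $P_a'$ be the law of a batch with density $L_a$. It follows $P_a$ until the product stops, and $P_0$ afterwards.

If $n\rho\le1/2$, the product never stops. Otherwise, under $P_a$ each term $\log(1+\rho\phi_a)$ lies in $[-2\rho,2\rho]$ and has mean in $[0,\rho^2]$. Stopping then requires a centered partial sum of absolute value at least $\log2-1/8>1/2$. By Hoeffding's maximal inequality, this has probability at most $2\exp(-1/(32n\rho^2))$. So drawing all batches from $P_a'$ changes the success probability by at most the last term in the theorem.

Fix a batch and the earlier messages. The likelihood ratio of the next message $W$, under $P_a'$ relative to $P_0$, is $1+z_a$, where $z_a=\E[L_a-1\mid W]\ge-3/4$. We have $-\log(1+z)\le-z+z^2/(1+z)$ and $\E z_a=0$. Thus the relative entropy $-\E\log(1+z_a)$ is at most $4\E z_a^2$. By Lemma \ref{lem:sum} with $T=\kappa=n$,
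\[
\sum_{a\in E}4\E z_a^2\le192\,k(\log D+3)\,n\rho^2b.
\]
Let $\mathrm{KL}_a$ be the relative entropy of the transcript under $P_0$ with respect to the transcript under $P_a'$. By the chain rule, $\sum_{a\in E}\mathrm{KL}_a$ is at most $m$ times the right side. Pinsker's inequality gives $P_a'(\hat a=a)\le P_0(\hat a=a)+\sqrt{\mathrm{KL}_a/2}$. Averaging over $a\in E$, and using concavity of the square root, completes the proof.

\subsection{A General Bound for Online Protocols}

Theorems \ref{thm:memory} and \ref{thm:threshold} both follow from the next result.

\begin{theorem}\label{thm:general}
Let $p\ge1$ be an integer, let $\Lambda_p\ge(Cp\log(2mD))^{Cp}$ for a sufficiently large numerical constant $C$, and let $\sigma\ge\Lambda_pkb\rho^2$. Any $b$-memory online protocol on $m$ instances satisfies
\[
\frac1D\sum_{a\in\A}P_a(\hat a=a)\le\frac2D+\Lambda_pm\rho^2\left(\frac{b+g(\sigma)}D+\left(\frac{\Lambda_pkb\rho^2}\sigma\right)^p\right).
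\]
\end{theorem}

By appending ignored instances, which at most doubles $m$, assume that $m=2^H$ with $H\ge1$. Put $\eta=1/H$. For a dyadic interval $I=(s,t]$ of times, write $\partial I=(W^s,W^t)$. If $|I|>1$, denote its halves by $J=(s,r]$ and $K=(r,t]$.

We will use the following Markov property. Given $(W^s,W^r,W^t)$, the instances in $J$ and those in $K$ are independent, and their laws are the same as given $\partial J$ and $\partial K$ respectively. Indeed, the conditioning event is the intersection of three events, which concern the instances before $J$, in $J$, and in $K$.

\subsubsection*{Truncated likelihood ratios}

Fix $a$, and omit it from the notation for now. Define nonnegative functions of $\partial I$ recursively:
\[
R_I=\begin{cases}\E[1+\rho\phi_a(\bx^t)\mid\partial I]&I=\{t\},\\ \E[L_JL_K\mid\partial I]&|I|>1,\end{cases}
\qquad L_I=\min\{R_I,1+\eta\},\qquad Y_I=(R_I-1)_+.
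\]
By induction and the Markov property,
\begin{equation}\label{eq:dom}
L_I\le\E\Big[\prod_{t\in I}(1+\rho\phi_a(\bx^t))\ \Big|\ \partial I\Big].
\end{equation}
In particular, $\delta_I=1-\E[L_I\mid W^s]$ is nonnegative. For a singleton, $\E\delta_I=\E(Y_I-\eta)_+$. For a longer interval, $\E[L_JL_K]=\E[L_J(1-\delta_K)]$, so
\[
\E\delta_I=\E(Y_I-\eta)_++\E\delta_J+\E[L_J\delta_K]\le\E(Y_I-\eta)_++(1+\eta)(\E\delta_J+\E\delta_K).
\]
Let $L=L_{(0,m]}$. Since $(1+\eta)^H\le e$, we obtain $1-\E L\le e\sum_I\E(Y_I-\eta)_+$, where the sum is over all dyadic intervals. By \eqref{eq:dom}, $P_a(\hat a\ne a)\ge\E[L\mathbf1_{\hat a\ne a}]$. As $L\le2$, it follows that
\begin{equation}\label{eq:success}
P_a(\hat a=a)\le2P_0(\hat a=a)+e\sum_I\E(Y_I-\eta)_+.
\end{equation}

\subsubsection*{Second moments}

Define $V_{\{t\}}=\rho\phi_a(\bx^t)$ and $V_I=V_J+L_JV_K$. We claim that $R_I-1\le\E[V_I\mid\partial I]$. For singletons this is an equality. For longer intervals, induction and the Markov property give
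\[
L_JL_K-1=(L_J-1)+L_J(L_K-1)\le\E[V_J\mid\partial J]+L_J\E[V_K\mid\partial K]=\E[V_I\mid W^s,W^r,W^t],
\]
and averaging over $W^r$ proves the claim.

Unrolling the definition gives $V_I=e\rho\sum_{t\in I}w_a^t\phi_a(\bx^t)$. Here $ew_a^t$ is a product of at most $H$ factors $L_{J'}$, for intervals $J'\subset I$ that end before $t$. So $w_a^t\in[0,1]$, and it is determined by $W^s$ and the instances of $I$ before $t$. We now restore the dependence on $a$. Orthogonality of martingale increments gives
\begin{equation}\label{eq:trivial}
\E Y_I(a)^2\le\E V_I(a)^2\le8\rho^2|I|.
\end{equation}
Next, condition on all instances up to time $s$, and apply Lemma \ref{lem:weighted} with $W=W^t$. For any $c_a\in[0,1]$ determined by those earlier instances,
\begin{equation}\label{eq:weighted}
\E\sum_ac_aY_I(a)^2\le8\Big(\alpha|I|+\beta\,\E\sum_ac_a\Big),
\end{equation}
where
\[
\alpha=\rho^2\big(12b+g(\sigma)\big),\qquad\beta=\frac{12kb\rho^2(\log D+2)}\sigma.
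\]

\subsubsection*{Higher moments}

For $1\le j\le p+1$ and $0\le h\le H$, let
\[
G_j(h)=\sum_{|I|=2^h}\sum_{a\in\A}\E Y_I(a)^{2j},\qquad G_j=\max_hG_j(h).
\]
By \eqref{eq:trivial}, $G_1\le8m\rho^2D$. Now let $j\ge2$. Applying Lemma \ref{lem:chang} at each time, conditionally on the previous state, and using $\rho\le1$, gives
\begin{equation}\label{eq:leaves}
G_j(0)\le\alpha m+m\rho^2D(j\beta)^{j-1}.
\end{equation}
For longer intervals we use the following inequality, valid for $y,z\ge0$:
\[
(y+z)^{2j}\le(1+\eta)^{2j}(y^{2j}+z^{2j})+(2H)^{2j}y^{2j-2}z^2.
\]
Indeed, the first term suffices if $\min\{y,z\}\le\eta\max\{y,z\}$. Otherwise $y+z\le2H\min\{y,z\}$, and the second term suffices.

Let $Z_I=\min\{Y_I,\eta\}$, so that $L_I\le1+Z_I$ and $(L_JL_K-1)_+\le(1+\eta)(Z_J+Z_K)$. By Jensen's inequality, for each $a$,
\[
\E Y_I^{2j}\le(1+\eta)^{4j}\big(\E Y_J^{2j}+\E Y_K^{2j}\big)+(4H)^{2j}\,\E\big[Z_J^{2j-2}Y_K^2\big].
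\]
The numbers $c_a=Z_J(a)^{2j-2}$ lie in $[0,1]$ and are determined before $K$ begins. So \eqref{eq:weighted}, applied to $K$, bounds the sum over $a$ of the last expectation. Summing also over the intervals of length $2^{h+1}$ gives
\[
G_j(h+1)\le(1+\eta)^{4j}G_j(h)+8(4H)^{2j}\big(\alpha m+\beta G_{j-1}\big).
\]
Iterate this at most $H$ times, starting from \eqref{eq:leaves}, and use $(1+\eta)^{4jH}\le e^{4j}$. For $2\le j\le p+1$ we get
\[
G_j\le\Delta\big(\alpha m+\beta G_{j-1}+m\rho^2D\beta^{j-1}\big),\qquad\text{where }\Delta=(C'pH)^{C'p}
\]
for a numerical constant $C'$. If $C$ is large enough, then $2\Delta\beta\le\Lambda_pkb\rho^2/\sigma\le1$. Induction on $j$ now gives
\[
G_j\le2\Delta\alpha m+8m\rho^2D(2\Delta\beta)^{j-1}.
\]
Finally, $(Y-\eta)_+\le H^{2p+1}Y^{2p+2}$ for $Y\ge0$. Averaging \eqref{eq:success} over $a$ yields
\[
\frac1D\sum_aP_a(\hat a=a)\le\frac2D+e(H+1)H^{2p+1}\left(\frac{2\Delta\alpha m}D+8m\rho^2(2\Delta\beta)^p\right).
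\]
For $C$ large enough, this proves Theorem \ref{thm:general}.

\subsection{Proof of Theorem \ref{thm:memory}}

First, any successful protocol has $m\rho^2\ge1/10$. Indeed, two of the laws $P_a^m$ must be at total variation distance at least $1/3$. One of them is then at distance at least $1/6$ from $P_0^m$, which forces $(1+\rho^2)^m-1\ge\chi^2(P_a^m\|P_0^m)\ge1/9$. Since $N(\cdot)\le D$, we may also assume that $m\rho^2\le D$.

Choose
\[
p=\lceil\sqrt{\ell/\log\ell}\,\rceil,\qquad\Lambda_p=(2Cp\ell)^{Cp},\qquad\sigma=(6\Lambda_pD)^{1/p}\Lambda_pkb\rho^2,
\]
with $C$ from Theorem \ref{thm:general}. This choice is admissible, since $\log(2mD)\le2\ell$. Both $\Lambda_p$ and $\sigma/(kb\rho^2)$ are $\exp(\Ocal(\sqrt{\ell\log\ell}))$.

The protocol also succeeds on every subfamily $\A'\subseteq\A$. Let $g'$ be the function $g$ of that subfamily. If $|\A'|\ge12$, Theorem \ref{thm:general} gives
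\[
\frac23\le\frac16+\Lambda_pm\rho^2\,\frac{b+g'(\sigma)}{|\A'|}+\frac16.
\]
Put $\nu=120\Lambda_pm\rho^2\ge12$. Then $b+g'(\sigma)\ge|\A'|/\nu$, and this holds trivially when $|\A'|<12$ as well. So every subfamily has a subset, of size at most $b$ or rank at most $\sigma$, that contains at least a $1/(2\nu)$ fraction of its elements. Removing such subsets greedily covers $\A$ with at most $1+2\nu\log D$ sets. For a suitable constant in the definition of $\Lambda$, we have $\sigma\le k\Lambda b\rho^2$, and hence
\[
N(k\Lambda b)\le1+2\nu\log D\le\Lambda m\rho^2.
\]

\subsection{Proof of Theorem \ref{thm:threshold}}

For the upper bound, let $F$ attain the minimum defining $r_n$. On the same $n_0$ instances, keep counters for $\A\setminus F$ and raw data for $F$, as in the proof of Theorem \ref{thm:upper}. This takes $\Ocal(\ell|\A\setminus F|+\ell n_0\rank F)=\Ocal(r_n\ell^2)$ bits.

For the lower bound, we may assume that $r_n\ge12$. Restrict to a union of $n$ independent sets with $r_n$ elements. For this subfamily, $g(\sigma)\le n\sigma\le2\sigma/\rho^2$. Apply Theorem \ref{thm:general} with $p=1$, $\Lambda_1=(C\log(2mD))^C$ and $\sigma=6\Lambda_1^2Kkb\rho^2$. We get
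\[
\frac23\le\frac16+\Lambda_1K\,\frac{b+12\Lambda_1^2Kkb}{r_n}+\frac16,
\]
and therefore $r_n\le39\Lambda_1^3K^2kb$.

\section{Standard Results Used in the Proofs}\label{app:facts}

\emph{Matroid union theorem} (Edmonds, Nash-Williams; see \cite{Sch03}). For a finite set $\A$ of vectors over a field, the largest union of $n$ independent subsets has size $\min_{F\subseteq\A}(|\A\setminus F|+n\rank F)$.

\emph{Golden--Thompson inequality.} For symmetric matrices $X,Y$, $\tr e^{X+Y}\le\tr(e^Xe^Y)$.

\emph{Hoeffding's maximal inequality.} Consider $n$ independent variables, each taking values in an interval of length $\lambda$. The probability that some centered partial sum has absolute value at least $z$ is at most $2\exp(-2z^2/(n\lambda^2))$.

\emph{Divergences.} The total variation distance between $P$ and $Q$ is at most $\sqrt{\mathrm{KL}(P\|Q)/2}$ (Pinsker's inequality), and at most $\frac12\sqrt{\chi^2(P\|Q)}$.

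\end{document}
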